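# Regression with an arbitrary known design: Besov capacities and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded function on the unit cube of $\mathbb R^d$ is observed in Gaussian noise at $n$ random points, whose law $\mu$ is known but arbitrary. We determine the minimax $\mathbb L^p$ risk, $1\le p<\infty$, over every Besov ball $B^s_{\pi,r}$ with $s>0$ and $1\le\pi,r\le\infty$. Our bounds match up to a power of $\ln n$ in general, and up to a constant when $p\le\min(\pi,r)$. They are non-asymptotic, with constants free of $\mu$. They involve the mass that $\mu$ keeps on unions of dyadic cubes after a set of small Besov capacity has been deleted. Two new phenomena appear when $s<d/\pi$. For one design density, the exponent of the rate changes with the third index $r$. For another, two Besov balls can each be estimated with the usual exponent, while no estimator is uniformly consistent on their union.

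**Key Words:** Random design, minimax risk, Besov spaces, capacity, adaptation.

**AMS subject classification:** 62G08, 62C20, 31C45.

## 1 Motivation

Let $\Omega=[0,1)^d$. The data are $n$ independent pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$
The $X_i$ have a known law $\mu$ on $\Omega$, and the $\xi_i$ are standard Gaussian and independent of the design. For $1\le p<\infty$, the minimax risk over a class $\mathcal X$ is
$$\mathcal R_n(\mathcal X)=\inf_{\hat f}\sup_{f\in\mathcal X}\mathbb E_f\int_\Omega|\hat f(x)-f(x)|^p\,dx .$$

Chesneau (2006) studied bounded functions in Besov balls when $d=1$ and $\mu$ has a density $g$. For all $s>0$, $\pi\ge p$ and $r\ge1$, he obtained the usual rate $n^{-sp/(2s+1)}$ under the condition $1/g\in\mathbb L^{\max(p,2)-1}$. He also showed that some vanishing densities give slower rates. This raises the question answered here: what is the rate for a given design?

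The answers known to us restrict the design or the class. Gaïffas (2005) estimates $f$ at a regularly varying zero of $g$. Antoniadis et al. (2014) treat the $\mathbb L^2$ risk for $s\ge\max(1/\pi,1/2)$ and finitely many zeros of polynomial or exponential order. Schmidt-Hieber and Zamolodtchikov (2024) consider Lipschitz functions and doubling designs. Krieg and Sonnleitner (2024) allow arbitrary noiseless samples and DeVore et al. (2025) noisy grids, both with $s>d/\pi$. Hu et al. (2022) allow discontinuous functions of bounded variation, for densities bounded above and below. Pathak et al. (2024) cover general designs for ellipsoids and quadratic losses.

When $s<d/\pi$, a function can be modified on a thin set at almost no cost in norm. Observations on such a set are useless, however numerous they are. This suggests measuring the mass of a cube after deleting a set of small capacity, as in the spectral criterion of Molchanov (1953); see Maz'ya and Shubin (2005). For $r\ne\pi$, however, the Besov norm is not additive over disjoint cubes. We therefore apply Molchanov's operation to arbitrary *unions* of cubes.

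This produces a functional which gives the minimax risk up to logarithms, for every design and all parameters (Theorem 3.1). A multiscale version gives it up to constants when $p\le\min(\pi,r)$ (Theorem 3.2). Outside this range a logarithmic gap remains. Our estimators use $\mu$ and the parameters of the ball, and we make no claim about their computational cost.

With a regular design, $r$ affects only logarithmic factors, and thresholding adapts to unknown smoothness up to such factors (Donoho et al., 1995). Propositions 3.1 and 3.2 show that both properties can fail completely when $s<d/\pi$.

Several tools are borrowed. Besov capacities and their dependence on $r$ were studied by Netrusov (1989); for dyadic capacities see Arcozzi et al. (2014). Fitting a function to finitely many linear statistics is the polyhedral method of Juditsky and Nemirovski (2020). The convexity argument for Theorem 3.2 follows Donoho et al. (1990), and Lemma 2.3 uses the telescoping argument of Meyer (1981).

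Section 2 introduces the function spaces and capacities. Section 3 states the results and proves the two theorems. Section 4 contains the remaining proofs.

## 2 Function spaces and capacities

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d,s,\pi,r,p,L$, and $a\asymp b$ if also $b\lesssim a$. The Lebesgue measure of $E$ is $|E|$, and $\|\cdot\|_\pi$ is the Lebesgue norm. We set
$$C_s=(1-2^{-s})^{-1},\qquad \delta=2^{-d-2}3^{-d},\qquad \gamma=\delta/(2C_s),\qquad \alpha=s/(2s+d).$$

### 2.1 Function spaces

Let $\mathcal D_j$ be the set of half-open dyadic cubes of $\Omega$ with side $2^{-j}$. We write $j(Q)=j$ for their level. Let $\mathcal A_j$ be the set of nonempty unions of cubes of $\mathcal D_j$. Put $N=\lfloor s\rfloor+1$, and let $\Pi_j$ be the $\mathbb L^2(\Omega)$ projection onto piecewise polynomials of degree less than $N$ on $\mathcal D_j$.

**Definition 2.1** (Besov balls). *Let $\omega_N$ be the modulus of smoothness of order $N$ on $\Omega$, and*
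$$\|f\|_B=\|f\|_\pi+\big\|\big(2^{js}\omega_N(f,2^{-j})_\pi\big)_{j\ge0}\big\|_{\ell^r}.$$
*The ball $B^s_{\pi,r}(L)$ consists of the Borel functions with $|f|\le L$ and $\|f\|_B\le L$ for which $\mu$-almost every point is a Lebesgue point.*

The last condition only selects a representative. It is automatic if $\mu$ has a density or $f$ is continuous.

A *sequence* is a family $c=(c_Q)$ of nonnegative numbers indexed by the dyadic cubes. We put
$$c_{[j]}=\sum_{Q\in\mathcal D_j}c_Q1_Q,\qquad \|c\|=\big\|\big(2^{js}\|c_{[j]}\|_\pi\big)_{j\ge 0}\big\|_{\ell^r},\qquad U_jc=\sum_{i\ge j}c_{[i]}.$$
The triangle inequality gives
$$\|U_jc\|_\pi\le C_s2^{-js}\|c\|. \tag{2.1}$$

**Lemma 2.1.** *For every $f\in B^s_{\pi,r}(L)$ there is a sequence $c$ with $\|c\|\lesssim1$ such that $|f-\Pi_jf|\le U_{j+1}c$ for all $j$, at every Lebesgue point of $f$.*

**Lemma 2.2** (Atoms). *Let $a_Q$ be finitely many smooth functions, supported in the concentric cubes $3Q$, with $\|\partial^ka_Q\|_\infty\le c_Q2^{j(Q)|k|}$ for $|k|\le N$. Then $\|\sum_Qa_Q\|_B\lesssim\|c\|$.*

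**Lemma 2.3** (Cut-off functions). *Let $c$ be finitely supported, with values in $[0,1]$. There is a smooth function $v$ with values in $[0,1]$ such that:*

1. *$v=0$ on $\{U_0c\ge1\}$, and $|\{v\ne1\}|\le2\cdot3^d\int U_0c$;*
2. *$v=1-\sum_Qa_Q$, where $a_Q\ge0$ is smooth, is supported in $3Q$, and satisfies $\|\partial^ka_Q\|_\infty\le C(k,d)\,c_Q2^{j(Q)|k|}$ for all $k$.*

By Markov's inequality for polynomials, there is an integer $K=K(N,d)\ge1$ with the following property.

**(P)** If $P\neq0$ has degree less than $N$, every $S\in\mathcal D_j$ contains a cube of $\mathcal D_{j+K}$ on which $P$ has constant sign and $|P|>\frac12\sup_S|P|$.

### 2.2 Capacities

**Definition 2.2** (Effective mass). *For a finite union $F$ of dyadic cubes, let*
$$\operatorname{cap}_j(F)=\inf\{\|c\|:\ c\text{ finitely supported},\ U_jc\ge1\text{ on }F\}.$$
*The effective mass of $A\in\mathcal A_j$ is*
$$m_j(A)=\inf\big\{\mu(A\setminus F):\ \operatorname{cap}_j(F)<\gamma\,2^{js}|A|^{1/\pi}\big\}.$$

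By (2.1), $\operatorname{cap}_j(A)\asymp2^{js}|A|^{1/\pi}$. So the deleted set has a small fraction of the capacity of $A$.

**Definition 2.3** (Hidden systems). *A hidden system consists of a finite family $\mathcal P$ of disjoint dyadic cubes, heights $t_Q\in(0,1]$ for $Q\in\mathcal P$, and a finitely supported sequence $c$. We extend $t$ by zero and require $\|t\|\le1$, $\|c\|\le1$ and, for each $Q\in\mathcal P$,*
$$\int_QU_{j(Q)}c\le\delta\,t_Q|Q|,\qquad n\,t_Q^2\,\mu\big(Q\cap\{U_{j(Q)}c<t_Q\}\big)\le1. \tag{2.2}$$

## 3 Minimax study over Besov balls

We write $\mathcal R_n=\mathcal R_n(B^s_{\pi,r}(L))$ and define, with $1/0=\infty$,
$$\Psi(n)=\sup_{j\ge0}\ \sup_{A\in\mathcal A_j}\ |A|\,\min\left\{1,\ \frac{2^{-js}}{|A|^{1/\pi}},\ \Big(\frac{2^{jd}|A|}{n\,m_j(A)}\Big)^{1/2}\right\}^p,$$
$$\Phi(n)=\sup_{\text{hidden systems}}\ \sum_{Q\in\mathcal P}t_Q^p|Q|.$$
The three terms of the minimum come from the bound on $f$, its smoothness and the noise. Taking $A=\Omega$ and using $m_j(\Omega)\le1$, we get $\Psi(n)\ge n^{-p/2}$ and $\Psi(n)\gtrsim n^{-\alpha p}$. Also $\Psi(n)\le1$.

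**Theorem 3.1.** *Let $s>0$, $1\le\pi,r\le\infty$, $1\le p<\infty$ and $L>0$. For every probability measure $\mu$ on $\Omega$ and every $n\ge3$,*
$$\Psi(n)\ \lesssim\ \mathcal R_n\ \lesssim\ \Psi\Big(\frac n{\ln n}\Big)\,\ln\frac{e}{\Psi(n/\ln n)}\ \lesssim\ (\ln n)^{1+p/2}\,\Psi(n).$$
*Moreover, $\mathcal R_n\to0$ if and only if $m_j(A)>0$ for all $j$ and all $A\in\mathcal A_j$.*

**Theorem 3.2.** *If in addition $p\le\min(\pi,r)$, then for every $\mu$ and every $n\ge3$,*
$$\mathcal R_n\asymp\Phi(n),$$
*and this order is attained by an estimator that is linear in $Y_1,\dots,Y_n$.*

**Proposition 3.1** (The third index changes the exponent). *Let $s\pi<d$, $p\le\pi$ and $1<r_0<\infty$. There is a single design density such that:*

- *for $1\le r<r_0$ and $\beta=1/r-1/r_0$, we have $\mathcal R_n(B^s_{\pi,r}(L))=n^{-p\alpha\beta/(\alpha+\beta)+o(1)}$;*
- *for $r>r_0$, we have $\inf_n\mathcal R_n(B^s_{\pi,r}(L))>0$.*

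**Proposition 3.2** (Adaptation can be impossible). *Let $p=2$, $\mathcal B_1=B^{d/4}_{2,2}(L)$ and $\mathcal B_2=B^{d/8}_{4,2}(L)$. There is a design density such that*
$$\mathcal R_n(\mathcal B_1)=n^{-1/3+o(1)},\qquad \mathcal R_n(\mathcal B_2)=n^{-1/5+o(1)},\qquad \inf_n\mathcal R_n(\mathcal B_1\cup\mathcal B_2)>0 .$$

The exponents $1/3$ and $1/5$ are those of the uniform design.

**Remark 3.1.** By (2.1), a set $F$ allowed in Definition 2.2 has $|F|\le|A|/2$. If $\mu$ has a density $g$ with $\int g^{-q}<\infty$, Hölder's inequality then gives $m_j(A)\ge C_g|A|^{1+1/q}$ with $C_g>0$. Bounding the minimum in $\Psi$ by a geometric mean of its last two terms shows that $\Psi(n)$ has order $n^{-\alpha p}$ whenever $p(d/\pi+s/q)\le2s+d$. This includes the assumptions of Chesneau (2006, Theorem 3.1).

A logarithm cannot be avoided in Theorem 3.1. For the uniform design in the sparse zone, his Theorem 3.2 gives the rate $(\ln n/n)^{\alpha_2p}$, in his notation, whereas $\Psi(n)\asymp n^{-\alpha_2p}$.

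### 3.1 Proofs of Theorem 3.1 and Theorem 3.2

We use the minimax theorem of Fan (1953) in the following form. Let $X$ be compact and convex and let $Y$ be convex. If a real function $\Gamma(x,y)$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_y\Gamma=\sup_y\min_x\Gamma$.

For $A\subset\Omega$ and $m>0$, set
$$\mathcal W(A,m)=\Big\{w:\ 0\le w\le 1_A/m,\ \int w\,d\mu=1\Big\},$$
$$\hat\theta(w)=\frac1n\sum_{i=1}^nY_iw(X_i),\qquad \theta_f(w)=\int fw\,d\mu .$$
The set $\mathcal W(A,m)$ is convex and weak\* compact in $\mathbb L^\infty(\mu)$. The weights of the next lemma replace the usual inverse-density weights.

**Lemma 3.1.** *If $A\in\mathcal A_j$ and $m_j(A)>0$, there is $w_{j,A}\in\mathcal W(A,m_j(A))$ such that, for every sequence $c$,*
$$\int (U_jc)\,w_{j,A}\,d\mu\le\frac2\gamma\,2^{-js}|A|^{-1/\pi}\|c\| .$$

**Lemma 3.2.** *There is $B=B(L)$ with the following property. If $|f|\le L$, $w\in\mathcal W(A,m)$ and $\Delta=\hat\theta(w)-\theta_f(w)$, then*
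$$\mathbb P_f(|\Delta|>Bu)\le2e^{-nmu^2}\qquad(0<u\le1).$$
*If also $nm\ge1$, then $\mathbb E_f|\Delta|^p\lesssim(nm)^{-p/2}$.*

**Proof of Theorem 3.1.** *Upper bound.* Let $J=C_1\ln n$ and $\kappa=C_1d+p$, where $C_1$ is fixed below. For $A\in\mathcal A_j$ made of $M=2^{jd}|A|$ cubes, put
$$\sigma_{j,A}^2=\frac{\kappa M\ln n}{n\,m_j(A)} .$$
We call $(j,A)$ *tested* if $j\le J$ and $\sigma_{j,A}\le1$. Let $\mathcal E$ be the event that
$$|\hat\theta(w_{j,A})-\theta_f(w_{j,A})|\le B\sigma_{j,A}\quad\text{for all tested pairs.}$$
By Lemma 3.2,
$$\mathbb P_f(\mathcal E^c)\le2\sum_{j\le J}\sum_{M\ge1}2^{jdM}n^{-\kappa M}\lesssim n^{-p/2}.$$

Enumerate a countable subset of $B^s_{\pi,r}(L)$ that is dense in it for the $\mathbb L^1(\mu)$ seminorm. Let $\hat f$ be the first element with $|\hat\theta(w_{j,A})-\theta_{\hat f}(w_{j,A})|\le2B\sigma_{j,A}$ for all tested pairs, and let $\hat f=0$ if there is none. On $\mathcal E$ such an element exists. Then $h=\hat f-f\in B^s_{\pi,r}(2L)$ satisfies
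$$|\theta_h(w_{j,A})|\le3B\sigma_{j,A}\quad\text{for all tested pairs.} \tag{3.1}$$

We claim that (3.1) implies
$$\Lambda:=\sup_{t>0}t^p\,|\{|h|>t\}|\lesssim\Psi(n/\ln n). \tag{3.2}$$
We may assume $\Lambda>2n^{-p/2}$. Choose $t$ such that $V=|\{|h|>t\}|$ satisfies $t^pV>\Lambda/2$. Then $n^{-1/2}<t<2L$ and $V\gtrsim n^{-p/2}$.

Let $\eta<1/(2L)$ be a small constant, and let $i\ge1$ be the integer for which
$$2^{-is}\le\eta\,tV^{1/\pi}<2^{-(i-1)s}. \tag{3.3}$$
Put $j=i+K$. Once $\eta$ is fixed, we can choose $C_1$ so that $j\le J$.

Let $c$ be the sequence of Lemma 2.1 for $h$. By (2.1) and (3.3), for small $\eta$,
$$|\{|h-\Pi_ih|>t/8\}|\le V/2 .$$
Hence the cubes of $\mathcal D_i$ on which $\sup|\Pi_ih|>t/2$ have total measure at least $V/2$. Apply (P) in each of them, and keep the subcubes with the more frequent sign. This gives $A\in\mathcal A_j$, with $|A|\ge2^{-Kd-2}V$, on which $\Pi_ih$ has constant sign and $|\Pi_ih|>t/4$. Since
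$$A\subset\{|h|>t/8\}\cup\{|h-\Pi_ih|>t/8\},$$
the choice of $t$ also gives $|A|\le(2\cdot8^p+1)V$. Thus $|A|\asymp V$, with constants free of $\eta$.

Suppose that $(j,A)$ is tested. Moving the levels $i+1,\dots,j-1$ of $c$ to level $j$, we can write $U_{i+1}c=U_jc'$ with $\|c'\|\lesssim1$. Lemma 3.1 and (3.3) give
$$\int|h-\Pi_ih|\,w_{j,A}\,d\mu\lesssim2^{-js}|A|^{-1/\pi}\lesssim\eta t,$$
again with constants free of $\eta$. We fix $\eta$ so that this integral is at most $t/8$. Then $|\theta_h(w_{j,A})|\ge t/8$, and (3.1) gives $t\lesssim\sigma_{j,A}$. If $(j,A)$ is not tested, then $\sigma_{j,A}>1$, and again $t\lesssim\sigma_{j,A}$.

The second inequality in (3.3) gives $t\lesssim2^{-js}|A|^{-1/\pi}$. Therefore
$$\Lambda<2t^pV\lesssim|A|\min\{1,\ 2^{-js}|A|^{-1/\pi},\ \sigma_{j,A}\}^p\lesssim\Psi(n/\ln n),$$
which is (3.2). On $\mathcal E$ we conclude that
$$\|h\|_p^p\le\int_0^{2L}pu^{p-1}\min(1,\Lambda u^{-p})\,du\lesssim\Psi(n/\ln n)\ln\frac e{\Psi(n/\ln n)} .$$
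The event $\mathcal E^c$ contributes $O(n^{-p/2})$, which is no larger in order. The last inequality of the theorem follows from $n^{-p/2}\le\Psi(n/\ln n)\le(\ln n)^{p/2}\Psi(n)$.

*Lower bound.* We show that, for all parameters,
$$\mathcal R_n\gtrsim\Phi(n)\gtrsim\Psi(n). \tag{3.4}$$

Take a hidden system $(\mathcal P,t,c)$. For $Q\in\mathcal P$, let $v_Q$ be the function of Lemma 2.3 for the sequence $\min(1,c_R/t_Q)1_{\{R\subseteq Q\}}$. Let $\psi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported in $Q$ and equal to $1$ on the concentric cube of half the side. Put $u_Q=\psi_Qv_Q$.

This function vanishes on $\{U_{j(Q)}c\ge t_Q\}$. By (2.2) and the value of $\delta$,
$$|\{u_Q=1\}|\ge2^{-d-1}|Q|,\qquad nt_Q^2\int u_Q^2\,d\mu\le1 .$$
By Lemma 2.3, $t_Qu_Q$ is a sum of atoms as in Lemma 2.2. One is $t_Q\psi_Q$, of size $O(t_Q)$, and there is one of size $O(c_R)$ for each $R\subseteq Q$. The cubes of $\mathcal P$ are disjoint, so for a small constant $\varepsilon\le1$ all the functions
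$$f_\zeta=\varepsilon\sum_{Q\in\mathcal P}\zeta_Qt_Qu_Q,\qquad\zeta\in\{0,1\}^{\mathcal P},$$
belong to $B^s_{\pi,r}(L)$.

Suppose that $\zeta$ and $\zeta'$ differ only at $Q$. The Kullback divergence of the two laws is $\frac n2\int(f_\zeta-f_{\zeta'})^2d\mu\le\frac12$, so their total variation distance is at most $\frac12$. For any $\hat f$,
$$\int_Q|\hat f-f_\zeta|^p+\int_Q|\hat f-f_{\zeta'}|^p\gtrsim t_Q^p|Q|.$$
Averaging over $\zeta$ and summing over $Q$, as in Assouad's lemma, gives $\mathcal R_n\gtrsim\sum_Qt_Q^p|Q|$. This is the first part of (3.4).

Now let $A\in\mathcal A_j$ consist of $M$ cubes, and let $4t_0$ be the minimum attached to $(j,A)$ in the definition of $\Psi(n)$. Choose a finitely supported $c'$ with
$$\|c'\|<\gamma2^{js}|A|^{1/\pi},\qquad\mu(A\cap\{U_jc'<1\})\le m_j(A)+M/n .$$
Then $nt_0^2\,\mu(A\cap\{U_jc'<1\})\le M/8$. By (2.1) and Hölder's inequality, $\int_AU_jc'\le\delta|A|/2$.

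Take $c=t_0c'$ and all heights equal to $t_0$. At most $M/2$ cubes of $A$ violate the first condition in (2.2), and at most $M/8$ violate the second. The others form a hidden system, because $t_02^{js}|A|^{1/\pi}\le1$. Hence $\Phi(n)\ge\frac38t_0^p|A|$, which completes (3.4).

*Consistency.* If some $m_j(A)$ vanishes, $\Psi(n)$ is bounded below. Otherwise each term in $\Psi(n)$ tends to zero. Each level has finitely many terms, and those of level $j$ are at most $2^{-js\min(p,\pi)}$. So $\Psi(n)\to0$, and the upper bound gives $\mathcal R_n\to0$. □

**Proof of Theorem 3.2.** The lower bound is contained in (3.4). For the upper bound, we first find a good linear rule for each sequence $c$, and then combine these rules by the minimax theorem.

*Step 1: linear rules.* Fix $J_0\ge1$ with $2^{-J_0s}\le n^{-1/2}$. A *type* consists of:

- a partition $\mathcal S$ of $\Omega$ into dyadic cubes of level at most $J_0$, some of which are declared active;
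- for each active $S$ and each $Q\subset S$ of level $j(S)+K$ (we write $Q\prec S$), a number $m_Q\in\{2^l/n:l=0,1,\dots\}\cap(0,1]$ with $\mathcal W(Q,m_Q)\neq\emptyset$.

There are finitely many types. A *rule* $e$ is a type together with weights $w_Q\in\mathcal W(Q,m_Q)$.

The estimator $\hat f_e$ is zero on inactive cubes. On an active cube $S$, it is the polynomial $P$ of degree less than $N$ that minimizes $\sum_{Q\prec S}(\hat\theta(w_Q)-\theta_P(w_Q))^2$. By (P), every such polynomial satisfies $\sup_S|P|\le2\max_{Q\prec S}|\theta_P(w_Q)|$. Hence $\hat f_e$ is well defined and linear in the $Y_i$, and
$$\sup_S|\hat f_e-\Pi_{j(S)}f|\lesssim\max_{Q\prec S}\Big\{|\hat\theta(w_Q)-\theta_f(w_Q)|+\int|f-\Pi_{j(S)}f|\,w_Q\,d\mu\Big\}.$$
If $c$ is the sequence of Lemma 2.1 for $f$, Lemma 3.2 gives
$$\mathbb E_f\|\hat f_e-f\|_p^p\lesssim\rho(e,c), \tag{3.5}$$
where
$$\rho(e,c)=\sum_{S\text{ inactive}}|S|+\sum_{S\text{ active}}\Big[\int_S(U_{j(S)}c)^p+|S|\sum_{Q\prec S}\Big\{\Big(\int (U_{j(S)}c)\,w_Q\,d\mu\Big)^p+(nm_Q)^{-p/2}\Big\}\Big].$$

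*Step 2: a rule for a given sequence.* Let $c$ be finitely supported with $\|c\|\le1$. We construct $e$ with $\rho(e,c)\lesssim\Phi(n)$. Writing $Q^+$ for the parent of $Q$, put
$$b_Q=\Big(\frac1{|Q|}\int_Q(U_{j(Q)}c)^p\Big)^{1/p},\qquad\tau_\Omega=1+b_\Omega,\qquad\tau_Q=b_Q+2^{-s-1}\tau_{Q^+}.$$
Since $p\le\pi$, we have $\|b_{[j]}\|_\pi\le\|U_jc\|_\pi$. Two applications of Young's convolution inequality in $\ell^r$ give $\|\tau\|\lesssim1$. Also $c_Q\le b_Q\le\tau_Q$ and $b_Q\le2^db_{Q^+}$, so $\tau_Q\asymp\tau_{Q^+}$.

Let $E_Q=Q\cap\{U_{j(Q)}c<\tau_Q/\delta\}$. We call $Q$ *poor* if $n\min(1,\tau_Q)^2\mu(E_Q)\le1$.

Every finite family $\mathcal P$ of disjoint poor cubes yields a hidden system. Indeed, take $t_Q=\varepsilon\min(1,\tau_Q)$ for a small constant $\varepsilon$, and the sequence equal to $\delta t_Qc_R/\tau_Q$ for $R\subseteq Q\in\mathcal P$ and to zero elsewhere. The conditions of Definition 2.3 then hold, so
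$$\sum_{Q\in\mathcal P}\min(1,\tau_Q)^p|Q|\lesssim\Phi(n). \tag{3.6}$$

Consider the cubes $S$ that either have level $J_0$ or contain a poor cube of level at most $j(S)+K+1$. Let $\mathcal S$ be the partition formed by the maximal ones. Declare $S$ active if $\tau_S<1$.

An active cube differs from $\Omega$, so by maximality no $Q\prec S$ is poor. For these $Q$, take $w_Q=1_{E_Q}/\mu(E_Q)$, and let $m_Q$ be the largest number $2^l/n$ not exceeding $\mu(E_Q)$. Then
$$(nm_Q)^{-1}\le2\tau_Q^2,\qquad\int(U_{j(S)}c)\,w_Q\,d\mu\le\sum_{Q\subsetneq R\subseteq S}c_R+\frac{\tau_Q}\delta\lesssim\tau_S .$$
Consequently $\rho(e,c)\lesssim\sum_{S\in\mathcal S}\min(1,\tau_S)^p|S|$.

The cubes of level $J_0$ contribute at most $\|\tau_{[J_0]}\|_p^p\lesssim n^{-p/2}\lesssim\Phi(n)$. Every other $S\in\mathcal S$ contains a poor cube $Q$ with $|Q|\asymp|S|$ and $\tau_Q\asymp\tau_S$. By (3.6), $\rho(e,c)\lesssim\Phi(n)$.

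*Step 3: exchange of minimum and supremum.* Use the variable $y=(c_Q^p)_Q$. Since $p\le\min(\pi,r)$, the quantity $\|c\|^p$ is a norm of $y$. So the finitely supported sequences with $\|c\|\le1$ form a convex set in this variable. For nonnegative coefficients $z_Q$, the map $y\mapsto(\sum_Qz_Qy_Q^{1/p})^p$ is concave. Hence $\rho(e,\cdot)$ is concave in $y$.

A *mixture* consists of a probability vector $(\lambda_T)$ on the types and one rule $e_T$ of each type. Parametrized by $(\lambda_T,\lambda_Tw_Q^T)$, the mixtures form a convex weak\* compact set. For finitely supported $c$, the function $\sum_T\lambda_T\rho(e_T,c)$ is continuous and convex on this set. Indeed, its nonlinear terms are multiples of $\lambda(z/\lambda)^p$, where $z$ is a continuous linear function of the parameters and $z/\lambda$ is nonnegative and bounded.

By Step 2 and Fan's theorem, one mixture satisfies $\sum_T\lambda_T\rho(e_T,c)\lesssim\Phi(n)$ for all finitely supported $c$ with $\|c\|\le1$. Monotone convergence and scaling extend this to all $c$ with $\|c\|\lesssim1$. By (3.5) and the convexity of the loss, the linear estimator $\sum_T\lambda_T\hat f_{e_T}$ has maximal risk $O(\Phi(n))$. □

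## 4 Appendix: proofs of the technical Lemmas and Propositions

**Proof of Lemma 2.1.** Set $c_\Omega=0$, and $c_Q=\sup_Q|\Pi_jf-\Pi_{j-1}f|$ for $Q\in\mathcal D_j$, $j\ge1$. Whitney's estimate gives $\|f-\Pi_jf\|_\pi\lesssim\omega_N(f,2^{-j})_\pi$; see DeVore and Popov (1988). The equivalence of norms on polynomials then gives $\|c\|\lesssim\|f\|_B$. At a Lebesgue point, $\Pi_if(x)\to f(x)$, and we sum the telescoping series. □

**Proof of Lemma 2.2.** The supports of the atoms of a given level have bounded overlap. Hence
$$\omega_N\Big(\sum_{Q\in\mathcal D_i}a_Q,\,2^{-j}\Big)_\pi\lesssim\min(1,2^{(i-j)N})\,\|c_{[i]}\|_\pi .$$
We multiply by $2^{js}$, sum over $i$, and apply Young's inequality, using $0<s<N$. The $\mathbb L^\pi$ norm is bounded in the same way. □

**Proof of Lemma 2.3.** Let $\phi_Q$ be rescaled copies of a smooth function with $1_Q\le\phi_Q\le1_{3Q}$, supported in $3Q$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put
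$$S_j=\sum_{j(Q)\le j}c_Q\phi_Q,\qquad S_{-1}=0,\qquad v=\chi(S_\infty).$$
The first assertion follows from $S_\infty\ge U_0c$ and $\int S_\infty\le3^d\int U_0c$.

Summing the differences $\chi(S_j)-\chi(S_{j-1})$ gives $v=1-\sum_Qa_Q$ with
$$a_Q=-c_Q\phi_Q\int_0^1\chi'\big((1-u)S_{j-1}+uS_j\big)\,du\ge0,\qquad Q\in\mathcal D_j .$$
Since $c\le1$, we have $\|\partial^kS_j\|_\infty\le C(k,d)2^{j|k|}$ for $|k|\ge1$. The chain rule gives the bounds on $a_Q$. □

**Proof of Lemma 3.1.** Let $c$ be finitely supported with $\|c\|\le\frac\gamma22^{js}|A|^{1/\pi}$. The set $F=\{U_jc\ge1\}$ is allowed in Definition 2.2. Hence $w=1_{A\setminus F}/\mu(A\setminus F)$ belongs to $\mathcal W(A,m_j(A))$, and $\int(U_jc)\,w\,d\mu\le1$. This integral is bilinear in $(w,c)$ and weak\* continuous in $w$. By Fan's theorem, a single $w$ satisfies the inequality for all such $c$. Scaling and monotone convergence finish the proof. □

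**Proof of Lemma 3.2.** Let $B_0=\sup_{|y|\le L}\mathbb E\big[(y+\xi_1)^2e^{|y+\xi_1|}\big]$. For $|\lambda|\le m$ we have $|\lambda w|\le1$, and also $\int w^2d\mu\le1/m$. The inequality $e^x\le1+x+x^2e^{|x|}$ therefore gives
$$\mathbb E_f\,e^{n\lambda\Delta}\le e^{nB_0\lambda^2/m}.$$
The choice $\lambda=\pm mu$ gives the tail bound with $B=B_0+1$. If $nm\ge1$, the choice $\lambda=\pm\sqrt{m/n}$ gives $\mathbb E_f\,e^{\sqrt{nm}|\Delta|}\le2e^{B_0}$, and the moment bound follows. □

Both propositions use the same building blocks. For a finite set $D$ of positive integers, let $G_D$ be the set of points of $\Omega$ all of whose coordinates have binary digit $0$ at every position in $D$. Let $\nu_D$ be the uniform law on $G_D$. The set $G_D^i=G_{D\cap[1,i]}$ belongs to $\mathcal A_i$ and contains $G_D$. The sequence equal to $1$ on its cubes of level $i$, and to $0$ elsewhere, has norm
$$z_i(D)=2^{is}|G^i_D|^{1/\pi}=2^{is-d\,\#(D\cap[1,i])/\pi}.$$

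**Lemma 4.1.** *Let $p\le\pi$. Let $\nu$ be the average of $\nu_{D_1},\dots,\nu_{D_H}$, where all elements of the $D_l$ exceed the integer $a\ge0$. Put*
$$y_i=\frac1H\sum_{l=1}^H\frac1{z_i(D_l)},\qquad Z=\|(y_i)_{i>a}\|_{\ell^{r'}},\qquad\frac1r+\frac1{r'}=1 .$$
*If $\mu\ge\varepsilon\nu$, then $\Psi(n)\lesssim(\varepsilon n)^{-\alpha p}+Z^p$.*

**Proof.** Let $A\in\mathcal A_j$ with $j\le a$ and $2^{js}Z\le1$. Then $\nu(A)=|A|$, and $|A\cap G_{D_l}^i|=|A|\,|G_{D_l}^i|$ for all $i\ge j$. Hölder's inequality gives
$$\int_Ac_{[i]}\,d\nu\le|A|^{1-1/\pi}\,2^{is}\|c_{[i]}\|_\pi\;y_i .$$
Since $y_i=2^{-is}$ for $i\le a$, we obtain
$$\int_AU_jc\,d\nu\le|A|^{1-1/\pi}\|c\|\,(C_s2^{-js}+Z).$$
Every $F$ allowed in Definition 2.2 thus has $\nu(A\cap F)\le\gamma(C_s+1)|A|\le|A|/2$. So $m_j(A)\ge\varepsilon|A|/2$, and the corresponding term of $\Psi(n)$ is at most
$$\min\big\{2^{-js},(2^{jd+1}/\varepsilon n)^{1/2}\big\}^p\lesssim(\varepsilon n)^{-\alpha p}.$$
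For all other $j$ we have $2^{-js}\le Z$, because $Z\ge y_{a+1}\ge2^{-(a+1)s}$. The corresponding terms are at most $2^{-jsp}\le Z^p$. □

Suppose that $s\pi<d$ and that $D$ is an integer interval $(a',b]$. Then $z_i(D)$ equals $2^{is}$ up to $i=a'$, decreases geometrically until $i=b$, and increases geometrically afterwards. Hence
$$1/z_i(D)\le2^{-is}+2^{-\vartheta|i-b|}/z_b(D),\qquad\vartheta=\min(s,\,d/\pi-s)>0.$$
If $D_1,\dots,D_H$ are such intervals, with distinct right endpoints $b_l$ and $z_{b_l}(D_l)\asymp z$, Young's inequality gives
$$Z\lesssim2^{-as}+z^{-1}H^{-1/r}. \tag{4.1}$$

**Proof of Proposition 3.1.** Here constants may also depend on $r_0$. Given $z\le1$ and $a'\ge1$, there is $b>a'$ such that $D=(a',b]$ satisfies $2^{s-d/\pi}z<z_b(D)\le z$. In that case $|G_D|\le2^{-bs\pi}$.

At stage $k\ge1$, choose $H=2^k$ such intervals with $z=2^{-k/r_0}$ and $a'\ge\lceil k/s\rceil$. We take the left endpoints so large that all right endpoints, over all stages, are distinct, and that all the sets $G_D$ have total Lebesgue measure at most $(\gamma/2)^\pi$. Let $\nu_k$ be the average of the laws of stage $k$, and let $\mu=\sum_k2^{-k}\nu_k$. This measure has a density and does not depend on $r$.

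Let $r<r_0$, and choose $k$ with $2^k\asymp n^{\alpha/(\alpha+\beta)}$. By (4.1), the quantity $Z$ of stage $k$ is $O(2^{-k\beta})$. Lemma 4.1 gives
$$\Psi(n)\lesssim(2^{-k}n)^{-\alpha p}+2^{-k\beta p}\asymp n^{-p\alpha\beta/(\alpha+\beta)}.$$

For the converse, let $r$ and $k$ be arbitrary, and let $F_k$ be the union of the sets $G_D$ of the first $k$ stages. Then $\mu(\Omega\setminus F_k)\le2^{-k}$. We cover the sets with $b\le j$ at level $j$, and each of the others at its own level $b$. This gives
$$\operatorname{cap}_j(F_k)\le\frac\gamma22^{js}+\big\|\big(2^{l(1/r-1/r_0)}\big)_{1\le l\le k}\big\|_{\ell^r}.$$

If $r>r_0$, the last term is bounded in $k$. Hence $m_j(\Omega)=0$ for some $j$, and $\inf_n\mathcal R_n>0$.

If $r<r_0$, the last term is $O(2^{k\beta})$. Hence $m_j(\Omega)\le2^{-k}$ for some $j$ with $2^{js}\asymp2^{k\beta}$. With $k$ chosen as before,
$$\Psi(n)\ge\min\big\{2^{-js},(2^{jd+k}/n)^{1/2}\big\}^p\asymp n^{-p\alpha\beta/(\alpha+\beta)}.$$
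Theorem 3.1 concludes the proof. □

**Proof of Proposition 3.2.** Both balls have $s\pi=d/2$ and $r=2$. Denote their sequence norms by $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$. For $k\ge1$, put $H=2^{3kd}$ and $a=8k$. We build two laws, each informative for one ball and carried by a set of small capacity for the other.

*The law $\nu_k$.* This is the average of the $\nu_D$ over $H$ intervals $D=(a',b]$, with distinct $a'\ge a$ and $b=2a'+8k$. Here $z_b(D)=2^{-4kd/\pi}$. For $\mathcal B_2$, (4.1) gives $Z\lesssim2^{-kd/2}$. Covering each $G_D$ at its level $b$ gives a sequence $c'_k$ with $U_0c'_k\ge1$ $\nu_k$-almost everywhere, and
$$\|c'_k\|_{(1)}=H^{1/2}2^{-2kd}=2^{-kd/2}.$$

*The law $\nu'_k$.* This is $\nu_D$ for $D=\{a+2,a+4,\dots,a+2H\}$. Here $z_i(D)\asymp2^{as}$ for $a\le i\le a+2H$, with equality for $i\in D$, and $z_i(D)$ increases geometrically afterwards. For $\mathcal B_1$ this gives $Z\lesssim H^{1/2}2^{-2kd}=2^{-kd/2}$. Let $c''_k$ equal $1/H$ on the level-$i$ cubes of $G^i_D$, for each $i\in D$. Then $U_0c''_k\ge1$ on $G_D$, and
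$$\|c''_k\|_{(2)}=H^{-1/2}2^{kd}=2^{-kd/2}.$$

Let $\mu$ be proportional to $\sum_{k\ge k_0}k^{-2}(\nu_k+\nu'_k)$, where $k_0$ is a large constant. This measure has a density. Lemma 4.1 with $k=\lceil\log_2n\rceil$ gives $\Psi(n)\lesssim(n/\ln^2n)^{-2\alpha}$ for each ball and large $n$. We always have $\Psi(n)\gtrsim n^{-2\alpha}$. Here $2\alpha$ equals $1/3$ for $\mathcal B_1$ and $1/5$ for $\mathcal B_2$, so Theorem 3.1 gives the first two assertions.

Now fix $n$, and take $k_1$ such that the stages $k>k_1$ have total mass at most $1/n$. Let $c'$ and $c''$ be the sums of the $c'_k$ and of the $c''_k$ over $k_0\le k\le k_1$. Then $\|c'\|_{(1)}+\|c''\|_{(2)}\lesssim2^{-k_0d/2}$.

Apply Lemma 2.3 to $c=\min(1,\max(c',c''))$. The resulting function $v$ satisfies $\mu(v\ne0)\le1/n$. By (2.1), it also satisfies $|\{v=1\}|\ge1/2$ if $k_0$ is large enough, independently of $n$.

Write $v=1-h_1-h_2$, where $h_1$ is the sum of the atoms $a_Q$ with $c'_Q\ge c''_Q$, and $h_2$ is the sum of the others. The atoms are nonnegative, so $0\le h_1,h_2\le1$. By Lemma 2.2, for a small constant $\varepsilon\le1$,
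$$f_1=\varepsilon(1-h_1)\in\mathcal B_1,\qquad f_2=\varepsilon h_2\in\mathcal B_2 .$$
Since $f_1-f_2=\varepsilon v$, we have $\|f_1-f_2\|_2^2\ge\varepsilon^2/2$, while the Kullback divergence of the two laws is at most $1/2$. The two-point argument used for (3.4) gives $\mathcal R_n(\mathcal B_1\cup\mathcal B_2)\gtrsim\varepsilon^2$, uniformly in $n$. □
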